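# ON THE GLOBAL MINIMIZATION OF REGRET BOUNDS WITH EXACT STABILITY TERMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive algorithms such as AdaGrad and AMX choose their proximal function from a regret bound in which the cost of each step has been relaxed to a squared gradient norm. The relaxation discards the constraints, the regularizer and the shape of the loss. We keep the exact stability term and determine how well the resulting bound can be minimized online, for convex losses on a compact convex set with a known diameter bound. Our algorithm takes one proximal step per round and has no step size. Its regret is within $O(\sqrt{\log d})$ of the hindsight minimum of the bound over diagonal matrices, and within $O(\log d)$ over full $d\times d$ matrices, where the bound is evaluated at the points played. Both factors are optimal for the regret of *every* online algorithm, already for linear losses on a polytope (with $d\times d$ matrix parameters in the full case). The algorithm also learns a combination of any $d$ continuously differentiable convex proximal functions with known bounds on their Bregman divergences. It then pays $O(\log d)$ on the diameter term and a constant factor on the stability term.

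## 1 INTRODUCTION

The design of an adaptive method is largely the design of its proximal function. AdaGrad (Duchi et al., 2011; McMahan & Streeter, 2010) and its structured versions (Gupta et al., 2017; Xie et al., 2025) balance a diameter term against a sum of squared dual norms of gradients. The paper *On the Marginal Regret Bound Minimization of Adaptive Methods*, hereafter the AMX paper, minimizes the increment of the same bound greedily. It asks whether there is a best proximal function and whether the guarantee of AdaGrad can be improved, and it leaves global minimization open.

Little can be gained inside that bound. Once distances are replaced by the diameter, AdaGrad is within a constant factor of its minimum. However, the squared dual norm is only an estimate of the *stability term* of a proximal step. It can be arbitrarily loose when a constraint is active or the loss has a kink, and it does not cover general non-quadratic proximal functions.

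The exact term has been used to tune a single learning rate in AdaHedge (de Rooij et al., 2014), AdaFTRL (Orabona & Pál, 2018) and AdaImplicit (Campolongo & Orabona, 2020). For several mirror maps, Gupta et al. (2026) run Hedge over separate learners. This competes with the best single map, with an additive cost proportional to the range of the losses times $\sqrt{T\log d}$. To our knowledge, no earlier method competes with the exact term over a matrix, or over a vector of weights that are coupled through the domain or the loss. Our contributions are the following.

- We show that marginal minimization of the exact bound loses a factor $\Omega(\sqrt d)$, however its increments are weighted.
- We propose AdaExact. For quadratic proximal functions, its regret is within $O(\sqrt{\log d})$ (diagonal) or $O(\log d)$ (full matrix) of the global minimum of the bound at the points played. A variant also stays within a constant factor of AdaGrad's bound. The underlying theorem covers non-quadratic proximal functions with bounded divergences.
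- We prove matching lower bounds for both quadratic families, using matrix parameters in the full case. They concern actual regret and apply to all algorithms, including those that use no proximal function.

## 2 BACKGROUND

**Notation.** We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and use $\preceq$ for the semidefinite order. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Logarithms are natural, and $d\ge2$ in asymptotic statements.

**Online Learning Framework.** Let $\mathcal X$ be a compact convex subset of a finite-dimensional Euclidean space. In round $t$ the algorithm plays $x_t\in\mathcal X$ and then receives a continuous convex loss $f_t$, which includes any regularization term. The regret is

$$R(T)=\max_{u\in\mathcal X}\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big).$$

**Composite Mirror Descent Setup.** A *model* of $f_t$ is a continuous convex function $F_t\le f_t$ on $\mathcal X$ with $F_t(x_t)=f_t(x_t)$. Linearizing $f_t$ gives gradient methods. Linearizing everything except the regularizer gives composite mirror descent (Duchi et al., 2010). Taking $F_t=f_t$ gives implicit updates.

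A *proximal family* is a $C^1$ map $\Psi$ from a neighborhood of $\mathcal X$ to symmetric $d\times d$ matrices whose divergence satisfies

$$0\preceq B(y,x):=\Psi(y)-\Psi(x)-\mathrm D\Psi(x)[y-x]\preceq I\qquad(x,y\in\mathcal X).$$

Each $H\succeq0$ selects the convex proximal function $\langle H,\Psi\rangle$. With the step size absorbed into $H_t$, the update is

$$x_{t+1}\in\operatorname{argmin}_{y\in\mathcal X}\big\{F_t(y)+\langle H_t,B(y,x_t)\rangle\big\}.\tag{1}$$

**Different Families of Proximal Functions.** We call $\Psi$ *diagonal* if $\Psi=\operatorname{diag}(\psi_1,\dots,\psi_d)$. The $\psi_i$ may be any $C^1$ convex functions, scaled so that their divergences are at most one. Their number $d$ need not be the dimension of $\mathcal X$. The two *quadratic families* are

$$\Psi(x)=\operatorname{diag}(x_1^2,\dots,x_d^2)/D^2,\qquad \mathcal X\subset\mathbb R^d\text{ of }\ell_\infty\text{ diameter at most }D,\tag{Diag}$$

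$$\Psi(x)=xx^\top/D^2,\qquad \mathcal X\subset\mathbb R^{d\times m}\text{ of spectral diameter at most }D.\tag{Full}$$

For a sequence $s=(s_1,\dots,s_T)$, define

$$\mathcal N(s)=\sum_{i=1}^d\Big(\sum_t s_{t,i}^2\Big)^{1/2}\ \text{ for (Diag)},\qquad \mathcal N(s)=\operatorname{tr}\Big[\Big(\sum_t s_ts_t^\top\Big)^{1/2}\Big]\ \text{ for (Full)}.$$

In either case, AdaGrad run on subgradients $g_t$ has regret at most $\sqrt2D\,\mathcal N(g)$ (Duchi et al., 2011; Xie et al., 2025; see also Appendix A.5).

The exact stability term is

$$\delta_t(H)=\max_{y\in\mathcal X}\big\{F_t(x_t)-F_t(y)-\langle H,B(y,x_t)\rangle\big\}\ge0.$$

The standard analysis, stopped before Young's inequality is applied, gives what we call the *exact bound*.

**Theorem 2.1** *If $0=H_0\preceq H_1\preceq\dots\preceq H_T$, then the iterates of (1) satisfy*

$$R(T)\le\operatorname{tr}H_T+\sum_{t=1}^T\delta_t(H_t).\tag{2}$$

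The proof is in Appendix A.1. For a quadratic family and a linear model, $\delta_t(H)\le\frac{D^2}{4}\langle g_t,H^{-1}g_t\rangle$, with $H$ diagonal for (Diag). Substituting this estimate into (2) gives the usual bound for adaptive methods.

## 3 THE MOTIVATION - MARGINAL VERSUS GLOBAL MINIMIZATION

As in the analysis of AdaGrad, we hold the played points and the models fixed when optimizing in hindsight. Each $\delta_t$ is nonincreasing in $H$, so the best sequence in (2) is constant. The global minimum is therefore

$$\mathrm{OPT}(T)=\inf_{H\succeq0}\Big\{\operatorname{tr}H+\sum_{t=1}^T\delta_t(H)\Big\}.$$

Marginal minimization with weights $w_t>0$ instead chooses

$$H_t\in\operatorname{argmin}_{H\succeq H_{t-1}}\big\{\operatorname{tr}(H-H_{t-1})+w_t\delta_t(H)\big\}.\tag{3}$$

For diagonal matrices, with $\delta_t$ replaced by the squared dual norm, this is the AMX class. Its parameter $c_t$ corresponds to $w_t\propto tc_t^2$. On the exact bound, no choice of weights works.

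**Proposition 3.1** *Consider (Diag) on $[0,1]^d$ with $D=1$, $F_t=f_t$ and $T=d-1\ge1$. An adversary can choose the losses so that, for any weights, rule (3) over diagonal matrices makes the right side of (2) at least $T/2$, while $\mathrm{OPT}(T)\le2\sqrt T$.*

To see this, in round $t$ let $a_i(y)=\pm(y_i-x_{t,i})$, with the sign pointing toward a farther endpoint of $[0,1]$. Take $f_t=-\min\{a_t,2a_d\}$. For some $\bar s\ge1/2$ that does not depend on $H$,

$$\delta_t(H)=\max_{0\le s\le\bar s}\big\{s-(H_{tt}+H_{dd}/4)s^2\big\}.$$

Raising entry $t$ is cheaper than raising entry $d$, so (3) never raises entry $d$. Taking $s=1/2$ gives $(H_t)_{tt}+\delta_t(H_t)\ge1/2$ in every round. On the other hand, $H=\sqrt T e_de_d^\top$ has $\delta_t(H)\le1/\sqrt T$ for all $t$. This proves the proposition.

The example shows what is new in the exact bound: different parts of the proximal function can substitute for one another. An online rule must strengthen every part that could have stabilized the last step.

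## 4 A NEW CLASS OF ADAPTIVE ALGORITHMS - ADAEXACT

Algorithm 1 does this multiplicatively. The default $\theta=0$ has $E_t\equiv0$ and is rule (1). The option $\theta=1$ retains the curvature of past models, in the manner of FTRL-Proximal (McMahan, 2017). We need that option only in Theorem 4.3(b).

---

**Algorithm 1** AdaExact

1. **Input:** $x_1\in\mathcal X$, a proximal family $\Psi$, and $\theta\in\{0,1\}$
2. **Initialize** $H_1=0$, $E_1\equiv0$
3. **for** $t=1$ **to** $T$ **do**
4. &emsp; Play $x_t$, form $F_t$, and set $\Phi_t=F_t+E_t+\langle H_t,B(\cdot,x_t)\rangle$
5. &emsp; $x_{t+1}\in\operatorname{argmin}_{\mathcal X}\Phi_t$
6. &emsp; $B_t=B(x_{t+1},x_t)$ and $p_t=F_t(x_t)-F_t(x_{t+1})-E_t(x_{t+1})$
7. &emsp; $H_{t+1}=H_t+H_t^{1/2}B_tH_t^{1/2}+(p_t/d)I$
8. &emsp; $E_{t+1}=\theta\,\big[\Phi_t-\Phi_t(x_{t+1})-\langle H_t,B(\cdot,x_{t+1})\rangle\big]$
9. **end for**

---

Line 7 draws on three earlier ideas. Growth driven by the movement of the iterate comes from Bach & Levy (2019) and the diagonal AdaGrad+ of Ene et al. (2021). A multiplicative update with a uniform additive term is standard in online covering (Buchbinder & Naor, 2009). Setting the scale by observed stability follows AdaHedge. Related matrix problems were studied by Elad et al. (2016), who increase scalar variables under matrix constraints, and by Nikolov et al. (2026), who maintain an increasing upper bound on a stream of rank-one matrices.

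Let $\kappa=2$ if $\Psi$ is diagonal and $\kappa=7+2\log d$ otherwise, and put

$$\Lambda=\kappa\log(4d\kappa).$$

Thus $\Lambda=O(\log d)$ for diagonal families and $\Lambda=O(\log^2d)$ in general.

**Theorem 4.1** *For every proximal family, every $T$ and every $H\succeq0$, Algorithm 1 satisfies*

$$R(T)\le4\Lambda\operatorname{tr}H+4\sum_{t=1}^T\delta_t(H).\tag{4}$$

No Lipschitz constant, initial scale or horizon enters the algorithm or the overhead. For quadratic families the two coefficients can be balanced.

**Corollary 4.1** *For (Diag) and (Full), Algorithm 1 satisfies $R(T)\le4\sqrt\Lambda\cdot\mathrm{OPT}(T)$.*

To compare with AdaGrad, call $s_t$ an $\epsilon_t$-subgradient if $F_t(y)\ge F_t(x_t)+\langle s_t,y-x_t\rangle-\epsilon_t$ for all $y\in\mathcal X$.

**Corollary 4.2** *For (Diag) and (Full), and simultaneously for all choices of $\epsilon_t$-subgradients $s_t$,*

$$\mathrm{OPT}(T)\le D\,\mathcal N(s)+\sum_t\epsilon_t,\qquad R(T)\le4\sqrt\Lambda\,D\,\mathcal N(s)+4\sum_t\epsilon_t.$$

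*The first inequality holds for any played points, and the second for Algorithm 1.*

Up to the factor $O(\sqrt\Lambda)$, this is AdaGrad's bound for the best approximate subgradients *chosen in hindsight*. One may add normal vectors of $\mathcal X$, choose any subgradient at a kink, or drop components that barely vary over $\mathcal X$.

For linear losses $f_t=\langle g_t,\cdot\rangle$ we use $F_t=f_t$. We then also obtain a benchmark that does not depend on the points played:

$$\mathrm{OPT}(T)\le\overline{\mathrm{OPT}}(T):=\inf_s\Big\{D\,\mathcal N(s)+\sum_{t=1}^T\max_{x,y\in\mathcal X}\langle g_t-s_t,x-y\rangle\Big\}.\tag{5}$$

**Example.** Let $T$ be even, $\mathcal X=\{x\in[0,1]^3:x_1+x_2=1\}$ and $g_t=(T,T+1,(-1)^t)$, and start at $(0,1,0)$. AdaGrad and AMX with $c_t=1$ both take projected steps with the matrix $\sqrt t\operatorname{diag}(T,T+1,1)/\alpha$. In round $t$ the second coordinate falls by at most $\alpha/((2T+1)\sqrt t)$. If $\alpha\le\sqrt T/2$, it stays above $1/2$. If $\alpha>\sqrt T/2$, the third coordinate loses at least $1/2$ in each pair of rounds. Both contributions to the regret are nonnegative, so the regret is at least $T/4$ for every $\alpha$. Corollary 4.2 with $s_t=(0,1,(-1)^t)$ gives $O(\sqrt T)$ for AdaExact. In this example the useless component could be removed beforehand, but in general the right choice of $s_t$ depends on later rounds.

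The logarithmic factor need not be paid when AdaGrad's own bound is already good.

**Theorem 4.2** *Consider (Diag) or (Full), and suppose that a subgradient $g_t$ of $F_t$ at $x_t$ is available. There is an algorithm with one proximal step per round such that*

$$R(T)\le\min\big\{(8\sqrt\Lambda+2)\,\mathrm{OPT}(T),\ 5D\,\mathcal N(g)\big\}.$$

The same update also gives regret below $\sqrt T$ under structural conditions that it is not told about.

**Theorem 4.3** *Run Algorithm 1 with any proximal family.*

*(a) Suppose that $f_t=f$ for all $t$, and that some $H\succeq0$ satisfies $f(y)\le F_t(y)+\langle H,B(y,x_t)\rangle$ for all $t$ and $y\in\mathcal X$. Then*

$$R(T)\le4\big(f(x_1)-\min_{\mathcal X}f\big)+(4\Lambda+12)\operatorname{tr}H.$$

*(b) Suppose that $\theta=1$ and that, in the Euclidean norm, each model is $\mu$-strongly convex and has a subgradient of norm at most $G$ at $x_t$. Then $R(T)\le G^2(1+\log T)/\mu$.*

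For linear models, the condition in (a) holds when $f$ is smooth relative to $\langle H,\Psi\rangle$ (Lu et al., 2018). The average iterate therefore converges at rate $O(1/T)$ without line search, even when the reference function is an unknown combination of $d$ candidates. Part (b) recovers the classical logarithmic rate.

## 5 LOWER BOUNDS

The factors in Corollary 4.1 cannot be improved by non-monotone matrices, momentum, aggregation or any other technique.

**Theorem 5.1** *There is a constant $c>0$ with the following property for all sufficiently large $d$. In each of the two cases below, there are a polytope $\mathcal X$ of diameter at most $D=2$, a horizon $T$, and a distribution over sequences of linear losses such that every randomized online algorithm satisfies*

$$\mathbb E\,R(T)\ge c\sqrt{\log d}\cdot\max\overline{\mathrm{OPT}}(T)\qquad\text{for (Diag)},$$

$$\mathbb E\,R(T)\ge c\log d\cdot\max\overline{\mathrm{OPT}}(T)\qquad\text{for (Full) with }m=d.$$

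*The maximum is over the support of the distribution, and the expected regret is positive.*

By (5) and Corollary 4.1, the optimal competitive ratios are $\Theta(\sqrt{\log d})$ and $\Theta(\log d)$. This holds against either $\mathrm{OPT}$ or $\overline{\mathrm{OPT}}$.

Both proofs encode the prediction of $T$ fair coins, which forces regret about $T/2$ (Littlestone, 1988). Once all the coins are known, the gradients can be replaced by nearly equivalent ones with $\mathcal N(s)\ll T$. The diagonal construction, in Appendix A.7, uses one-bit hashes of prefixes. The full matrix construction, in Appendix B.2, uses nearly orthogonal fingerprints and a discrete Hilbert transform.

## 6 CONCLUSION

The regret bound with exact stability terms can be minimized globally, up to logarithmic factors in $d$, by a single multiplicative update. Marginal minimization can lose a polynomial factor. For diagonal matrices, and for full matrices acting on square matrix parameters, no algorithm improves on our factors by more than a constant. The results require convex losses and known bounds on the divergences, and the diameter term remains a worst-case estimate. We have not evaluated the algorithm empirically.

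## REFERENCES

AMX paper. On the marginal regret bound minimization of adaptive methods. Manuscript.

F. Bach and K. Levy. A universal algorithm for variational inequalities adaptive to smoothness and noise. *COLT*, 2019.

N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. *Math. Oper. Res.*, 2009.

H. Buhrman, R. Cleve, J. Watrous, and R. de Wolf. Quantum fingerprinting. *Phys. Rev. Lett.*, 2001.

N. Campolongo and F. Orabona. Temporal variability in implicit online learning. *NeurIPS*, 2020.

S. de Rooij, T. van Erven, P. Grünwald, and W. Koolen. Follow the leader if you can, hedge if you must. *JMLR*, 2014.

J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

J. Duchi, S. Shalev-Shwartz, Y. Singer, and A. Tewari. Composite objective mirror descent. *COLT*, 2010.

N. Elad, S. Kale, and J. Naor. Online semidefinite programming. *ICALP*, 2016.

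A. Ene, H. Nguyen, and A. Vladu. Adaptive gradient methods for constrained convex optimization and variational inequalities. *AAAI*, 2021.

S. Gupta, J. Moondra, and M. Singh. Block-norm geometries for online mirror descent with sparse losses. arXiv:2602.13177, 2026.

V. Gupta, T. Koren, and Y. Singer. A unified approach to adaptive regularization in online and stochastic optimization. arXiv:1706.06569, 2017.

M. Junge and Q. Xu. On the best constants in some non-commutative martingale inequalities. *Bull. London Math. Soc.*, 2005.

N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

H. Lu, R. Freund, and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.*, 2018.

H. B. McMahan. A survey of algorithms and analysis for adaptive online learning. *JMLR*, 2017.

H. B. McMahan and M. Streeter. Adaptive bound optimization for online convex optimization. *COLT*, 2010.

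I. Newman. Private vs. common random bits in communication complexity. *Inform. Process. Lett.*, 1991.

A. Nikolov, H. Tang, and J. Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. arXiv:2605.08358, 2026.

F. Orabona and D. Pál. Scale-free online learning. *Theoret. Comput. Sci.*, 2018.

S. Xie, T. Wang, S. Reddi, S. Kumar, and Z. Li. Structured preconditioners in adaptive optimization: A unified analysis. arXiv:2503.10537, 2025.

# A PROOFS OF RESULTS IN THE MAIN TEXT

The two arguments specific to non-commuting matrices are given in Appendix B.

## A.1 PROOF OF THEOREM 2.1

We treat both values of $\theta$. Use lines 4, 5 and 8 of Algorithm 1 with $E_1\equiv0$ and any sequence $0=H_0\preceq H_1\preceq\cdots$. Let $\bar E_{t+1}$ be the bracket in line 8.

We first show by induction that $E_t$ is convex, nonnegative and zero at $x_t$. The function $\bar E_{t+1}$ equals $F_t+E_t$ plus an affine function, so it is convex. It vanishes at $x_{t+1}$. For $y\in\mathcal X$ and $\lambda\in(0,1]$, put $y_\lambda=x_{t+1}+\lambda(y-x_{t+1})$. Convexity and the minimality of $x_{t+1}$ give

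$$\lambda\bar E_{t+1}(y)\ge\bar E_{t+1}(y_\lambda)\ge-\langle H_t,B(y_\lambda,x_{t+1})\rangle=o(\lambda).$$

Hence $\bar E_{t+1}\ge E_{t+1}\ge0$.

Let $\gamma_t=F_t(x_t)-\Phi_t(x_{t+1})$. It is nonnegative because $\Phi_t(x_t)=F_t(x_t)$. For $u\in\mathcal X$, the definitions give

$$F_t(x_t)-F_t(u)=\gamma_t+E_t(u)-\bar E_{t+1}(u)+\langle H_t,B(u,x_t)-B(u,x_{t+1})\rangle.$$

The left side is at least $f_t(x_t)-f_t(u)$. Summing and dropping nonpositive terms,

$$\sum_t\big(f_t(x_t)-f_t(u)\big)\le\sum_t\gamma_t+\sum_t\langle H_t-H_{t-1},B(u,x_t)\rangle\le\sum_t\gamma_t+\operatorname{tr}H_T.\tag{6}$$

When $\theta=0$ we have $\gamma_t=\delta_t(H_t)$, which proves the theorem. ∎

## A.2 AUXILIARY LEMMAS

For Algorithm 1, write $P_t=\sum_{j\le t}p_j$ and $b_t=\langle H_t,B_t\rangle$. Then $p_t=\gamma_t+b_t\ge b_t\ge0$, so the matrices $H_t$ are nondecreasing. Line 7 raises the trace by $b_t+p_t\le2p_t$. Together with (6), this gives

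$$\frac{P_t}{d}I\preceq H_{t+1}\preceq2P_tI,\qquad R(t)\le\sum_{j\le t}(\gamma_j+b_j+p_j)=2P_t.\tag{7}$$

**Lemma A.1** *If $\tau\le T$ and $P_\tau>0$, then $\sum_{t=\tau+1}^TB_t\preceq\kappa\log(2dP_T/P_\tau)\,I$.*

**Proof.** For $t>\tau$ let $L_t=\log H_{t+1}-\log H_t$. By (7),

$$\sum_{t=\tau+1}^TL_t\preceq\log(2dP_T/P_\tau)\,I.\tag{8}$$

If $\Psi$ is diagonal, all the matrices are diagonal and $L_t\succeq\log(I+B_t)\succeq B_t/2$. This proves the lemma with $\kappa=2$. The general case is in Appendix B.1. ∎

**Lemma A.2** *Let $H\succeq0$ satisfy $0<a:=\operatorname{tr}H<P_T$, and let $\tau$ be the first round with $P_\tau>a$. Then*

$$P_T\le2\Lambda a+2Q,\qquad\text{where }Q=\sum_{t=\tau}^T\big(p_t-\langle H,B_t\rangle\big).$$

**Proof.** We have $P_{\tau-1}\le a$ and $\langle H,B_\tau\rangle\le a$. Lemma A.1 then gives

$$P_T\le2a+Q+\kappa a\log(2dP_T/a).$$

Applying $\log z\le z-1$ at $z=P_T/(2\kappa a)$ bounds the last term by $\Lambda a+P_T/2-\kappa a$. Since $\kappa\ge2$, the claim follows. ∎

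## A.3 PROOF OF THEOREM 4.1

We show that $2P_T$ is at most the right side of (4), which suffices by (7). Since $E_t\ge0$, taking $y=x_{t+1}$ in the definition of $\delta_t$ gives

$$p_t-\langle H,B_t\rangle\le\delta_t(H).$$

If $H=0$, sum this inequality. If $P_T\le\operatorname{tr}H$, use $\Lambda\ge1$. Otherwise apply Lemma A.2, with $Q\le\sum_{t=1}^T\delta_t(H)$. ∎

## A.4 PROOFS OF COROLLARIES 4.1 AND 4.2

Let $0<\lambda\le1$, and let $y$ attain the maximum in $\delta_t(\lambda H)$. Evaluate the objective defining $\delta_t(H)$ at $x_t+\lambda(y-x_t)$. Since $F_t$ is convex and $B$ is quadratic,

$$\delta_t(H)\ge\lambda\big(F_t(x_t)-F_t(y)\big)-\lambda^2\langle H,B(y,x_t)\rangle=\lambda\,\delta_t(\lambda H).$$

Applying Appendix A.3 to $H/\sqrt\Lambda$ and taking the infimum over $H$ gives

$$R(T)\le2P_T\le4\sqrt\Lambda\,\mathrm{OPT}(T).\tag{9}$$

For Corollary 4.2, take $H\succ0$, diagonal in the case (Diag). Completing the square gives $\delta_t(H)\le\epsilon_t+\frac{D^2}{4}\langle s_t,H^{-1}s_t\rangle$. Let $S=\sum_ts_ts_t^\top$, or its diagonal part for (Diag). For $K>0$, choose $H=\frac{D}{2\sqrt K}(S+\eta I)^{1/2}$ and let $\eta\to0$. Then

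$$K\operatorname{tr}H+\frac{D^2}{4}\langle S,H^{-1}\rangle\longrightarrow\sqrt K\,D\,\mathcal N(s).$$

Use $K=1$ in the definition of $\mathrm{OPT}$ and $K=\Lambda$ in (4). ∎

## A.5 PROOF OF THEOREM 4.2

Let $S_t=\sum_{j\le t}g_jg_j^\top$, or its diagonal part for (Diag). AdaGrad is rule (1) with linear models and $H_t=DS_t^{1/2}/\sqrt2$. Its bound $\sqrt2D\,\mathcal N(g)$ follows from (2) and the standard inequality $\sum_t\langle g_t,S_t^{-1/2}g_t\rangle\le2\operatorname{tr}S_T^{1/2}$, read with pseudoinverses.

Keep one copy of AdaGrad and one copy of Algorithm 1 with $\theta=0$. Each copy sees only the rounds assigned to it. Its *certificate* is $\sqrt2D\,\mathcal N(g)$ or $2P$, respectively, computed on those rounds. Certificates are nondecreasing and bound the copy's regret on its own rounds. Assign each round to a copy with the smaller current certificate.

Let $C$ be the smaller final certificate. Before its last round, each copy had certificate at most $C$. The total regret is therefore at most $2C$ plus the regret of two single rounds.

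Deleting rounds increases neither $\mathrm{OPT}$ nor $\mathcal N$. By (9),

$$C\le\min\big\{4\sqrt\Lambda\,\mathrm{OPT}(T),\ \sqrt2D\,\mathcal N(g)\big\}.$$

The regret of a single round against $u$ is at most $F_t(x_t)-F_t(u)$. This is at most $\delta_t(H)+\operatorname{tr}H$ for every $H\succeq0$, and hence at most $\mathrm{OPT}(T)$. It is also at most $\langle g_t,x_t-u\rangle\le D\,\mathcal N(g)$. Since $2\sqrt2+2<5$, the theorem follows. ∎

## A.6 PROOF OF THEOREM 4.3

(a) Write $f^*=\min_{\mathcal X}f$ and $a=\operatorname{tr}H$. Replacing $H$ by $H+\eta I$ and letting $\eta\to0$, we may assume $a>0$. If $P_T\le a$, then (7) suffices. Otherwise let $\tau$ and $Q$ be as in Lemma A.2. The hypothesis gives

$$p_t-\langle H,B_t\rangle\le f(x_t)-f(x_{t+1}),$$

so $Q\le f(x_\tau)-f^*$. If $\tau>1$, the same inequality and $p_{\tau-1}\ge0$ give

$$f(x_\tau)-f^*\le f(x_{\tau-1})-f^*+a\le R(\tau-1)+a\le2P_{\tau-1}+a\le3a.$$

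In both cases $Q\le f(x_1)-f^*+3a$. Now apply Lemma A.2 and (7).

(b) By induction, $E_t$ is $\sum_{j<t}F_j$ plus an affine function. It is therefore $(t-1)\mu$-strongly convex, and it has minimum zero at $x_t$. Let $r$ be the Euclidean distance from $x_t$ to $x_{t+1}$. Then

$$p_t\le Gr-t\mu r^2/2\le G^2/(2\mu t).$$

Sum over $t$ and use (7). ∎

## A.7 PROOF OF THEOREM 5.1

For $\omega,\omega'\in\{0,1\}^T$, let $k=k(\omega,\omega')$ be the length of their longest common prefix. The unit ball refers to the $\ell_\infty$ norm for (Diag) and the spectral norm for (Full).

**Lemma A.3** *Suppose there are points $u(\omega)$ in the unit ball and sequences $s(\omega)$ with $\mathcal N(s(\omega))\le A$ such that*

$$\big|\langle s_t(\omega),u(\omega')\rangle-\mathbf 1[k(\omega,\omega')\ge t]\big|\le1/T\qquad\text{for all }t,\omega,\omega'.\tag{10}$$

*Then on $\mathcal X=\operatorname{conv}\{u(\omega)\}$ there is a distribution over sequences of linear losses for which $\overline{\mathrm{OPT}}(T)\le2A+4$ always, and every algorithm has $\mathbb E\,R(T)\ge T/2-2$.*

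**Proof.** Draw $\omega$ uniformly and set $g_t=-s_t(\omega_1,\dots,\omega_t,0,\dots,0)$.

Fix $\omega_1,\dots,\omega_{t-1}$. By (10), the two possible values of $-\langle g_t,x\rangle$ sum to at most $1+2/T$ at each point $x=u(\omega')$, and hence on all of $\mathcal X$. Since $\omega_t$ is independent of the past and of $x_t$, we get $\mathbb E\langle g_t,x_t\rangle\ge-1/2-1/T$. Also $\langle g_t,u(\omega)\rangle\le-1+1/T$. Summing over $t$ gives the regret bound.

By (10), $|\langle g_t+s_t(\omega),x\rangle|\le2/T$ on $\mathcal X$. Using the sequence $-s(\omega)$ and $D=2$ in (5) gives $\overline{\mathrm{OPT}}(T)\le2A+4$. ∎

We now construct such vectors for (Diag). The sampling step in the next lemma is the argument of Newman (1991).

**Lemma A.4** *Let $1\le t_1<\dots<t_q\le T$ and $t_{q+1}=\infty$. For some $n=O(T^3)$ there are vectors $v(\omega)\in[-1,1]^{n2^q}$ and $w_1(\omega),\dots,w_q(\omega)$ such that, for all $i,\omega,\omega'$,*

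$$\big|\langle w_i(\omega),v(\omega')\rangle-\mathbf 1[t_i\le k<t_{i+1}]\big|\le1/(2T).$$

*For each $\omega$, the vectors $w_i(\omega)$ have a common support of size $n$, and their nonzero entries are $\pm3/n$.*

**Proof.** Draw independent uniform signs $\chi(\pi)$ for all prefixes $\pi$, and further independent uniform signs $\sigma_1,\dots,\sigma_q$. Define $h(\omega)\in\{\pm1\}^q$ by $h_i(\omega)=\chi(\omega_1,\dots,\omega_{t_i})$. For $z\in\{\pm1\}^q$, let

$$e_i=z_ih_i(\omega')\prod_{j<i}\mathbf 1[z_j=h_j(\omega')],\qquad e_{q+1}=0,\qquad \beta(z,\omega')=\frac13\sum_{i=1}^q\sigma_i(e_i-e_{i+1}).$$

The sequence $e_1,\dots,e_q$ equals $1$ before the first mismatch, $-1$ at that mismatch, and $0$ afterwards. Therefore $|\beta|\le1$.

Take $z=h(\omega)$. If $t_i\le k$, then $e_i=1$. If $t_i>k$, then $z_ih_i(\omega')$ is a uniform sign independent of the earlier ones, so $\mathbb E\,e_i=0$. It follows that

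$$\mathbb E\big[3\sigma_i\,\beta(h(\omega),\omega')\big]=\mathbf 1[t_i\le k<t_{i+1}].$$

Take $n$ independent copies $(h^j,\sigma^j,\beta^j)$. By Hoeffding's inequality, the probability that one of the $q4^T$ empirical means is off by more than $1/(2T)$ is at most $2q4^T\exp(-n/(72T^2))$. This is less than one for a suitable $n=O(T^3)$. Fix a successful sample, index the coordinates by pairs $(j,z)$, and set

$$v(\omega')_{j,z}=\beta^j(z,\omega'),\qquad w_i(\omega)_{j,z}=\frac3n\,\sigma_i^j\,\mathbf 1[z=h^j(\omega)].\qquad∎$$

**Proof of Theorem 5.1 for (Diag).** Let $r\ge2$ and $T=r^2$. Apply Lemma A.4, on separate blocks of coordinates, to each of the following sets:

- the progression $\{\rho,\rho+\ell,\rho+2\ell,\dots\}\cap[1,T]$, for each $r<\ell\le2r$ and $1\le\rho\le\ell$;
- the singleton $\{j\}$, for each $1\le j\le T$.

There are at most $3T$ blocks, and each set has at most $r$ elements. The total dimension is $O(r^82^r)$. Let $u(\omega')$ be the concatenation of the vectors $v(\omega')$.

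For every $t$ and $k$,

$$\mathbf 1[k\ge t]=\frac1r\sum_{\ell=r+1}^{2r}\Big(\mathbf 1[t\le k<t+\ell]+\mathbf 1[k\ge t+\ell]\Big).$$

Define $s_t(\omega)$ by replacing each indicator on the right with its vector from Lemma A.4. The first comes from the progression of step $\ell$ through $t$, and the second from the singleton $\{t+\ell\}$. If $t+\ell>T$, the second indicator is zero and is omitted. In that case the first equals $\mathbf 1[k\ge t]$, which is the last window of its progression. The total error is at most $1/T$, so (10) holds.

Each block is used by at most $r$ values of $t$, once each, with coefficient $1/r$. Its contribution to $\mathcal N(s(\omega))$ is therefore at most $n\cdot\sqrt r\cdot3/(nr)=3/\sqrt r$. We may thus take $A=9T/\sqrt r$, and Lemma A.3 gives the ratio

$$\frac{T/2-2}{18T/\sqrt r+4}=\Omega(\sqrt r).$$

For large $d$, choose the largest $r$ for which the construction fits in $\mathbb R^d$, and pad with zeros. Then $r=\Theta(\log d)$. The case (Full) is proved in Appendix B.2. ∎

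# B FULL MATRIX PROXIMAL FUNCTIONS

## B.1 PROOF OF LEMMA A.1 IN GENERAL

Fix $t>\tau$. Abbreviate $H=H_t$, $B=B_t$, $L=L_t$ and $P=P_{t-1}>0$. By (7), the spectrum of $H$ lies in $[P/d,2P]$. Put

$$W=H^{1/2}BH^{1/2}\preceq H,\qquad K_s=H^{1/2}(H+sI)^{-1}\quad(s>0).$$

The matrix $Z=(H+sI)^{-1/2}W(H+sI)^{-1/2}$ lies between $0$ and $I$, so $I-(I+Z)^{-1}\succeq Z/2$. Since $H_{t+1}\succeq H+W$,

$$L=\int_0^\infty\big[(H+sI)^{-1}-(H_{t+1}+sI)^{-1}\big]\,ds\succeq\frac12\int_0^\infty K_sBK_s\,ds.\tag{11}$$

Taking determinants in $H_{t+1}\succeq H^{1/2}(I+B)H^{1/2}$ also gives

$$\operatorname{tr}L\ge\log\det(I+B)\ge\tfrac12\operatorname{tr}B.\tag{12}$$

We recover $B$ from the average in (11) through the identity $I=\frac1\pi\int_0^\infty K_s\,s^{-1/2}ds$. For a unit vector $v$, write $v=v'+v''$, where

$$v'=\frac1\pi\int_{P/d^2}^{2Pd}K_sv\,\frac{ds}{\sqrt s}.$$

For an eigenvalue $y\in[P/d,2P]$ of $H$, each of the two omitted parts of $\int_0^\infty\frac{\sqrt y}{(y+s)\sqrt s}\,ds$ is at most $2/\sqrt d$. Hence $\|v''\|\le4/(\pi\sqrt d)$, and (12) gives

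$$\|B^{1/2}v''\|^2\le\frac{32}{\pi^2d}\operatorname{tr}L.$$

By the Cauchy–Schwarz inequality and (11),

$$\|B^{1/2}v'\|^2\le\frac{\log(2d^3)}{\pi^2}\int_0^\infty\|B^{1/2}K_sv\|^2\,ds\le\frac{2\log(2d^3)}{\pi^2}\,v^\top Lv.$$

Combining the two estimates,

$$B_t\preceq\frac{4\log(2d^3)}{\pi^2}\,L_t+\frac{64}{\pi^2}\cdot\frac{\operatorname{tr}L_t}{d}\,I.$$

Sum over $t>\tau$ and apply (8) to both terms. The lemma follows because $(4\log(2d^3)+64)/\pi^2\le7+2\log d$. ∎

## B.2 PROOF OF THEOREM 5.1 FOR (FULL)

The construction uses fingerprints in the sense of Buhrman et al. (2001). It also uses the kernel $1/(j-i)$, whose triangular truncation is a familiar source of lower bounds for non-commutative martingales (Junge & Xu, 2005). Throughout, $T$ is sufficiently large.

**A bounded matrix.** Index rows and columns by $\{-T+1,\dots,T\}$. Let $M_{ii}=1$, let $M_{ij}=1/(j-i)$ when $1\le|j-i|\le T$, and let all other entries be zero. This is a Toeplitz matrix with symbol $1+2\mathrm i\sum_{n=1}^T\sin(n\varphi)/n$. The classical bound $|\sum_{n=1}^T\sin(n\varphi)/n|\le2$ gives $\|M\|\le5$.

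**A short sequence.** Define

$$q(\zeta)=1+\sum_{n=1}^T\frac{1-\zeta^n}{n}.$$

On the closed unit disc $\operatorname{Re}q\ge1$. Hence $1/q(\zeta)=\sum_{n\ge0}c_n\zeta^n$ there, with real coefficients and $\sum_nc_n^2\le1$.

Let $n_0=\lceil\sqrt T\rceil$ and $T^{-1/2}\le|\varphi|\le\pi$. Summation by parts gives

$$\Big|\sum_{n=n_0}^T\frac{e^{\mathrm in\varphi}}{n}\Big|\le\frac1{n_0|\sin(\varphi/2)|}\le\pi.$$

The terms of $q$ with $n<n_0$ have nonnegative real part, so

$$\operatorname{Re}q(e^{\mathrm i\varphi})\ge1+\log(T/n_0)-\pi\ge\tfrac12\log T-3.$$

Parseval's identity now yields

$$\sum_nc_n^2\le T^{-1/2}+\big(\tfrac12\log T-3\big)^{-2}=O(1/\log^2T).\tag{13}$$

**Step functions.** For $1\le t\le T$, let $z_t$ have entries $(z_t)_j=c_{j-t}$ for $t\le j\le T$, and zero otherwise. Let $\mathbf e$ be the all-ones vector, and let $\Pi_k$ be the projection onto the indices at most $k$. We claim that

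$$y_k:=\mathbf e^\top\Pi_kM\Pi_kz_t=\mathbf 1[k\ge t]\qquad(0\le k\le T).\tag{14}$$

Clearly $y_0=0$. For $k\ge1$, all of the indices $k-T,\dots,k-1$ are present, so

$$\begin{aligned}y_k-y_{k-1}&=\sum_{i\le k}M_{ik}(z_t)_k+\sum_{j<k}M_{kj}(z_t)_j\\&=\Big(1+\sum_{n=1}^T\frac1n\Big)(z_t)_k-\sum_{n=1}^T\frac{(z_t)_{k-n}}{n}.\end{aligned}$$

This is the coefficient of $\zeta^{k-t}$ in $q(\zeta)\sum_nc_n\zeta^n=1$. It equals $\mathbf 1[k=t]$, which proves (14).

**Fingerprints.** Take one node for each nonempty binary string of length at most $T$, and $T$ further nodes labelled $-T+1,\dots,0$. There are at most $2^{T+2}$ nodes. Assign them unit vectors in $\mathbb R^{d_0}$, with $d_0=O(T^7)$, whose pairwise inner products are at most $T^{-3}$ in absolute value. Normalized random sign vectors achieve this with positive probability, by Hoeffding's inequality and a union bound.

Let $V_\omega$ be the $d_0\times2T$ matrix whose column $i$ is the vector of node $i$ for $i\le0$, and the vector of the prefix $(\omega_1,\dots,\omega_i)$ for $i\ge1$. Then

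$$\|V_\omega^\top V_{\omega'}-\Pi_{k(\omega,\omega')}\|\le2T^{-2},\qquad\|V_\omega\|^2\le2.$$

Define the $d_0\times d_0$ matrices

$$u(\omega)=\tfrac1{10}V_\omega MV_\omega^\top,\qquad s_t(\omega)=10\,(V_\omega\mathbf e)(V_\omega z_t)^\top.$$

We have $\|u(\omega)\|\le1$. With $J=V_\omega^\top V_{\omega'}$,

$$\langle s_t(\omega),u(\omega')\rangle=\mathbf e^\top JMJ^\top z_t.$$

This differs from (14) by at most $\|\mathbf e\|\cdot\|M\|\cdot3\cdot2T^{-2}\cdot\|z_t\|\le43\,T^{-3/2}\le1/T$. Hence (10) holds.

For fixed $\omega$, all the matrices $s_t(\omega)$ have the same left factor, so $\sum_ts_t(\omega)s_t(\omega)^\top$ has rank one. By (13),

$$\mathcal N(s(\omega))=10\,\|V_\omega\mathbf e\|\Big(\sum_t\|V_\omega z_t\|^2\Big)^{1/2}\le20\sqrt2\,T\Big(\sum_nc_n^2\Big)^{1/2}=O(T/\log T).$$

Lemma A.3 gives a ratio of $\Omega(\log T)$. For large $d$, choose $T=\Theta(d^{1/7})$ with $d_0\le d$, and pad the matrices with zeros. The ratio is then $\Omega(\log d)$. ∎
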